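# Dynamic relations consistent with a sampled process, and their cost in model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling conceals linear dynamic relations among the entries of a continuous-time stationary process. We determine which relations can lie behind a given discrete-time rational spectral density $\Psi$ when continuous-time models of any finite order are admitted. A prescribed family of relations is consistent with $\Psi$ if and only if $\Psi(0)=0$ and a pointwise convex condition holds. Consequently, $\Psi$ arises by sampling exactly when $\Psi(0)=0$ and its kernel on the unit circle is constant, and it then arises from a model driven by a single Wiener process. We also quantify the cost in order. Every model of order $n$ with $m$ inputs has the same sampled statistics as one with $\mu$ inputs, $1\le\mu\le m$, and order at most $(\lceil m/\mu\rceil+2)n$. For almost every $p$-variate model of order $n\ge p$ with $p$ inputs, lowering the spectral rank to at most $\mu<p$ requires order at least $\frac{2p-1}{p+\mu-1}n-\frac{p-1}{2}$. This bound is attained to within $O(p)$ on a nonempty open set of models.

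## I. Introduction

Consider a stationary Gaussian process $\zeta$ with $p$ entries, generated by
$$dx=Fx\,dt+G\,dw,\qquad \zeta=Hx, \tag{1}$$
and recorded only at the times $t=kh$. If its spectral density has rank $m<p$, the entries obey $p-m$ exact dynamic relations, which can be written $y=T(s)u$ for a partition of $\zeta$ into $u$ and $y$. The spectral density of the samples usually has larger rank and does not display them.

Georgiou and Lindquist [1] proposed to recover the relations by *lifting*. One passes to a model on a finer time scale with the same sampled statistics, and prefers the model with the most relations. Their main theorem [1, Theorem 2] concerns a stable model
$$x_{k+1}=Ax_k+Bv_k,\qquad \zeta_k=Cx_k, \tag{2}$$
with state covariance $P$. It states that (2) arises by sampling if
$$A\text{ has a principal logarithm},\qquad \det BB'\neq0,\qquad \log(A)P+P\log(A)'\le0. \tag{3}$$
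The lifting has the same order as (2), and its number of inputs is the rank of the last matrix in (3). Theorem 4 of [1] treats a feedthrough term in the same way. The sequels [2], [3] study feedback and stability of the relations, and [2] traces the logarithm procedure to [4].

Conditions (3) are sufficient, and they test a single candidate. They leave open which densities can be lifted at all, which relations the liftings can have, and whether the lifting with the most relations is the true one. We answer these questions for continuous-time models of arbitrary finite order.

Our main result, Theorem 1, is a necessary and sufficient condition for a lifting with *prescribed* relations. It implies that, once the order may grow, (3) can be replaced by
$$\det A\ne0,\qquad \det BB'\neq0. \tag{4}$$
It also implies that every nonzero liftable density has a lifting with $p-1$ relations (Theorem 2). The number of relations is therefore informative only together with the order.

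Theorem 3 bounds the order needed to reduce the number of inputs of any model. Theorem 4 gives a lower bound for almost every model, and Theorem 5 shows that for $m=p\le n$ this bound is sharp, up to $O(p)$, on an open set. Theorem 4 also supports the proposal of [1] at minimal order. For almost every model of order $n$ with $m<\min(n,p)$ inputs, the samples determine the spectral density among models of no greater order and rank, whatever the frequencies of the poles.

The paper is organized as follows. Section II fixes notation and proves two interpolation lemmas. Section III characterizes the relations that are consistent with the samples. Section IV shows how to exchange inputs for states, and Section V examines the rate of exchange. Section VI discusses related work and the consequences for identification.

## II. Liftings and their dynamic relations

We scale time so that $h=1$. A *model* is a system (1) with real matrices $F\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{p\times n}$, where $F$ is Hurwitz and $w$ is a standard Wiener process. It has *order* $n$ and $m$ *inputs*. Prime denotes transposition without conjugation, $^*$ denotes conjugate transposition, and $e_a$ is a coordinate vector. For matrix functions we write
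$$\langle f,g\rangle=\int_0^\infty f(t)g(t)'\,dt .$$

The impulse response $v(t)=He^{Ft}G$ has Laplace transform $V(s)$. The covariance and the spectral density of $\zeta$ are
$$R(t)=\langle v(\cdot+t),v\rangle=He^{Ft}PH'\quad(t\ge0),\qquad \Phi(s)=V(s)V(-s)',$$
where $P$ is the state covariance. The *rank* of the model is the normal rank of $\Phi$.

We use spectral factorization in the following form [5], [6]. Let $\Phi(s)=\Phi(-s)'$ be real rational, strictly proper, of normal rank $\mu$, and finite and positive semidefinite on the imaginary axis. Then $\Phi$ is the density of a model with $\mu$ inputs and of the least possible order, which is half the McMillan degree of $\Phi$. A stable $p\times\mu$ factor with full column rank in $\operatorname{Re}s>0$ is unique up to a constant orthogonal right factor.

The *range* of a model is the subspace $\mathcal V\subset\mathbb R(s)^p$ spanned by the columns of $\Phi$. The dynamic relations are the rational rows that annihilate $\mathcal V$. Prescribing the relations is thus the same as prescribing $\mathcal V$. For example, $y=T(s)u$ corresponds to the column span of $\binom{I}{T}$.

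By [7], a subspace of dimension $\mu$ has a *minimal basis*. This is a real polynomial $p\times\mu$ basis matrix $U(s)$ that has full column rank at every $s\in\mathbb C$, and whose matrix $U_\infty$ of leading column coefficients also has full column rank.

Throughout, $\Psi(z)=\sum_{k\in\mathbb Z}\Lambda_kz^{-k}$ is a real rational $p\times p$ spectral density, finite and positive semidefinite on the unit circle. A *lifting* of $\Psi$ is a model with $R(k)=\Lambda_k$ for all integers $k\geq0$. Equivalently,
$$\Psi(e^{i\theta})=\sum_{\omega\in\theta+2\pi\mathbb Z}\Phi(i\omega)\quad\text{for all }\theta. \tag{5}$$

Let $\mathcal E$ be the space of real exponential polynomials on $[0,\infty)$ that decay at infinity. Let $\mathcal S\supset\mathcal E$ be the space of real smooth functions on $[0,\infty)$ whose derivatives of every order $j\geq0$ are integrable. Convergence in $\mathcal S$ means $L^1$ convergence of each of these derivatives. We use the same symbols for matrix-valued functions.

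**Lemma 1.** *$\Psi(0)=0$ if and only if there is $\gamma\in\mathcal E$ with $\Lambda_k=\gamma(k)$ for all $k\ge0$.*

*Proof.* Let $Z(z)=\sum_{k\ge0}\Lambda_kz^{-k}$. The rational function $\Psi-Z$ vanishes at $0$. Hence $\Psi(0)=0$ if and only if $Z(z)/z$ has no pole at $0$. This means that $\Lambda_k=C_1A_1^kB_1$ for all $k\ge0$, with $A_1$ invertible and Schur stable. If so, take $\gamma(t)=\operatorname{Re}(C_1e^{t\log A_1}B_1)$ with any complex logarithm. Conversely, the samples of any $\gamma\in\mathcal E$ have this form. ∎

The next lemma replaces a smooth solution of an interpolation problem by an exponential polynomial, while keeping infinitely many constraints exact.

**Lemma 2.** *Let $\mathcal L$ be a linear differential operator of order at most $\nu$ with constant real coefficients, acting between spaces of matrix functions. Suppose that $f\in\mathcal S$, $\gamma\in\mathcal E$ and $(\mathcal Lf)(k)=\gamma(k)$ for all integers $k\ge0$. Then $f$ is a limit in $\mathcal S$ of functions $\rho\in\mathcal E$ such that*
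$$(\mathcal L\rho)(k)=\gamma(k)\quad(k\ge0),\qquad \rho^{(j)}(0)=f^{(j)}(0)\quad(0\le j\le\nu).$$

*Proof.* We need three facts.

First, $\mathcal E$ is dense in $\mathcal S$. Indeed, functions of bounded support are dense. Each of them equals $e^{-t}\phi(e^{-t})$ with $\phi\in C^\infty[0,1]$, and $\phi$ is a limit of polynomials in $C^\infty[0,1]$.

Second, if $g\in\mathcal S$ vanishes at all integers $k\ge0$, then $g/\sin\pi t\in\mathcal S$. To see this, write $g(t)=(t-k)\int_0^1\dot g(k+x(t-k))\,dx$ for $|t-k|\le\frac12$, $t\ge0$. On this interval each derivative of the quotient is bounded, uniformly in $k$, by the $L^1$ norms there of finitely many derivatives of $g$. Now sum over $k$.

Third, put $\mathcal Jf=(f,\dot f,\dots,f^{(\nu)})$ and $\sigma(t)=\sin(2\pi t)/2\pi$. For a tuple $g=(g_0,\dots,g_\nu)$ define
$$\phi_{-1}=0,\qquad \phi_j=\phi_{j-1}+\frac{\sigma^j}{j!}\big(g_j-\phi_{j-1}^{(j)}\big),\qquad \mathcal Hg=\phi_\nu .$$
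At an integer, $\sigma=0$ and $\dot\sigma=1$. So step $j$ preserves the derivatives of order less than $j$ there, and makes the $j$th equal to $g_j$. Hence $(\mathcal J\mathcal Hg)(k)=g(k)$. The operator $\mathcal H$ is continuous on $\mathcal S$ and preserves $\mathcal E$.

Now write $\mathcal L=M\mathcal J$, where $M$ is a constant linear map with pseudoinverse $M^+$. Choose $f_l\in\mathcal E$ with $f_l\to f$. By adding small combinations of the functions $t^je^{-t}$, we arrange that $\mathcal Jf_l(0)=\mathcal Jf(0)$. Write $\gamma-\mathcal Lf=g\sin\pi t$ with $g\in\mathcal S$, and choose $g_l\in\mathcal E$ with $g_l\to g$. Then
$$\epsilon_l:=\gamma-\mathcal Lf_l-g_l\sin\pi t$$
belongs to $\mathcal E$ and tends to zero. Moreover $\epsilon_l(k)=M\mathcal J(f-f_l)(k)$, so $\epsilon_l(k)$ lies in the range of $M$ and $\epsilon_l(0)=0$. The functions $\rho_l=f_l+\mathcal H(M^+\epsilon_l)$ have all the required properties. ∎

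## III. Which relations are consistent with the samples?

By (5), a lifting with range $\mathcal V$ expresses $\Psi(e^{i\theta})$ as a sum of matrices $U(i\omega)XU(i\omega)^*$ with $X\ge0$, taken over the aliases $\omega$ of $\theta$. This is a separate convex constraint at each $\theta$. Rationality makes the constraint strict and forces $\Psi(0)=0$. Our main theorem says that it imposes nothing else.

**Theorem 1.** *Let $\mathcal V\subset\mathbb R(s)^p$ have dimension $\mu\ge1$ and minimal basis $U$. A real rational spectral density $\Psi$ has a lifting with range $\mathcal V$ if and only if*

*i) $\Psi(0)=0$, and*

*ii) whenever $\theta\in\mathbb R$ and a Hermitian matrix $Y$ satisfy*
$$U(i\omega)^*YU(i\omega)\ge0\quad\text{for all }\omega\in\theta+2\pi\mathbb Z, \tag{6}$$
*we have $\operatorname{tr}\big(Y\Psi(e^{i\theta})\big)\ge0$, with strict inequality unless all the matrices in (6) vanish.*

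*In that case the lifting can be chosen minimal, with $\mu$ inputs and $\operatorname{rank}HG=\mu$.*

The last property is the standing assumption of [1], so the formula for $T(s)$ in [1, Theorem 1] applies to these liftings.

*Proof.* *Necessity.* Condition i) follows from Lemma 1. For a lifting with range $\mathcal V$ we have $\Phi(i\omega)=U(i\omega)X(\omega)U(i\omega)^*$, where $X(\omega)\ge0$ is positive definite for all but finitely many $\omega$. By (5),
$$\operatorname{tr}\big(Y\Psi(e^{i\theta})\big)=\sum_{\omega\in\theta+2\pi\mathbb Z}\operatorname{tr}\big(U(i\omega)^*YU(i\omega)\,X(\omega)\big).$$
Under (6) every term is nonnegative. If the sum is zero, the polynomial $U(i\omega)^*YU(i\omega)$ vanishes at infinitely many points, and hence identically.

*Sufficiency.* We construct a smooth solution of (5) and then make it rational.

*Step 1: the cone condition.* Let $\mathcal K_\theta$ be the cone of finite sums $\sum_k U(i\omega_k)X_kU(i\omega_k)^*$, where $\omega_k=\theta+2\pi k$ and $X_k\ge0$. A Hermitian $Y$ is orthogonal to $\mathcal K_\theta$ exactly when $U(i\omega)^*YU(i\omega)\equiv0$. So the real span $\mathcal U$ of $\mathcal K_\theta$ does not depend on $\theta$.

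Applying ii) to $\pm Y$ with $Y\perp\mathcal U$ gives $\Psi(e^{i\theta})\in\mathcal U$. In fact $\Psi(e^{i\theta})$ is interior to $\mathcal K_\theta$ relative to $\mathcal U$. Otherwise separation gives a nonzero $Y\in\mathcal U$ that satisfies (6) and has $\operatorname{tr}(Y\Psi(e^{i\theta}))\le0$. Then ii) gives $Y\perp\mathcal U$, a contradiction.

*Step 2: a smooth solution.* Let $d_1,\dots,d_\mu$ be the column degrees of $U$, and put
$$d=\max_j d_j,\qquad X_0(\omega)=\operatorname{diag}\big((1+\omega^2)^{-d_j-1}\big).$$
Then $UX_0U^*$ is the density of the model with transfer function $U(s)\operatorname{diag}((1+s)^{-d_j-1})$. Its sampled density $\Psi_0$ takes values in $\mathcal U$ on the unit circle. We claim that, for some $\varepsilon>0$, there is a smooth compactly supported $X_1(\omega)\ge0$ with
$$\sum_{\omega\in\theta+2\pi\mathbb Z}U(i\omega)X_1(\omega)U(i\omega)^*=(\Psi-\varepsilon\Psi_0)(e^{i\theta})\quad\text{for all }\theta. \tag{7}$$

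Fix $\theta_0$. Choose a finite set $\mathcal I\subset\mathbb Z$ such that the map
$$M_\theta:(X_k)_{k\in\mathcal I}\mapsto\sum_{k\in\mathcal I}U(i\omega_k)X_kU(i\omega_k)^*,$$
defined on Hermitian tuples, is onto $\mathcal U$ at $\theta=\theta_0$. By Step 1,
$$\Psi(e^{i\theta_0})-\delta M_{\theta_0}(I,\dots,I)\in\mathcal K_{\theta_0}$$
for some $\delta>0$. So $\Psi(e^{i\theta_0})$ has a finite representation with all $X_k\ge0$, and with $X_k\ge\delta I$ for $k\in\mathcal I$.

Near $\theta_0$, the map $M_\theta$ has a right inverse that is smooth in $\theta$. Use it to adjust the $X_k$ with $k\in\mathcal I$. For $\theta$ in an interval about $\theta_0$ and all small $\varepsilon$, this represents $(\Psi-\varepsilon\Psi_0)(e^{i\theta})$ by finitely many smooth coefficients $X_k(\theta)\ge0$.

Finitely many such intervals, indexed by $a$, cover the circle. Fix one $\varepsilon>0$ that serves for all of them, and call the coefficients $X_{a,k}$. Take smooth $\chi_a\ge0$, compactly supported in these intervals, with $\sum_{a,l}\chi_a(\theta+2\pi l)=1$. Then
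$$X_1(\omega)=\sum_{a,k}(\chi_aX_{a,k})(\omega-2\pi k)$$
satisfies (7). Since $U$, $\Psi$ and $\Psi_0$ are real rational, so does $\overline{X_1(-\omega)}$. By averaging we may assume that $X_1(-\omega)=\overline{X_1(\omega)}$.

*Step 3: a rational solution.* The inverse Fourier transform $f$ of $X_1$ is a real Schwartz function with $f(-t)=f(t)'$. Write $U(s)=\sum_aU_as^a$ and define
$$\mathcal Lf=\sum_{a,b}(-1)^bU_af^{(a+b)}U_b' .$$
This operator has order at most $2d$, and the Fourier transform of $\mathcal Lf$ is $UX_1U^*$. By (7), the values $(\mathcal Lf)(k)$ are the Fourier coefficients of $\Psi-\varepsilon\Psi_0$. By i) and Lemma 1, for $k\ge0$ they are the samples of an element of $\mathcal E$.

Apply Lemma 2 with $\nu=2d+1$, and extend $\rho$ by $\rho(-t)=\rho(t)'$. Its derivatives up to order $2d+1$ agree with those of $f$ at the origin, from both sides. Thus $\rho\in C^{2d+1}(\mathbb R)\cap W^{2d+2,1}(\mathbb R)$. Its Fourier transform $X_2$ is Hermitian and is a real rational function of $i\omega$. If $\rho$ is close enough to $f$, then
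$$(1+\omega^2)^{d+1}\|X_2(\omega)-X_1(\omega)\|\le\Big\|\Big(1-\tfrac{d^2}{dt^2}\Big)^{d+1}(\rho-f)\Big\|_{L^1(\mathbb R)}\le\frac\varepsilon2 .$$
Therefore $\varepsilon X_0+X_2\ge\frac\varepsilon2X_0$ and $X_2=O(\omega^{-2d-2})$. It follows that
$$\Phi=U(\varepsilon X_0+X_2)U^*$$
is a strictly proper rational spectral density with range $\mathcal V$. Its covariance at each integer $k\ge0$ is $\Lambda_k$, because $(\mathcal L\rho)(k)=(\mathcal Lf)(k)$.

Spectral factorization gives a minimal model with $\mu$ inputs. Finally,
$$HGG'H'=\lim_{\omega\to\infty}\omega^2\Phi(i\omega)\ge\tfrac\varepsilon2U_\infty U_\infty',$$
so $\operatorname{rank}HG=\mu$. ∎

**Example 1.** We ask when a bivariate series consists of samples of a position and its velocity. Here $U=(1,s)'$, and $U(i\omega)^*YU(i\omega)$ is an arbitrary real polynomial in $\omega$ of degree at most two. It does not involve $\operatorname{Re}Y_{12}$.

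The cone of such polynomials that are nonnegative at all $\omega_k=\theta+2\pi k$ is generated by $1$ and the products $(\omega-\omega_k)(\omega-\omega_{k+1})$. Indeed, a monic quadratic with vertex within $\pi$ of $\omega_k$ equals its value at $\omega_k$ plus a convex combination of the two products that vanish there.

By Theorem 1, a nonzero $\Psi$ has a lifting with $\zeta_2=\dot\zeta_1$ if and only if $\Psi(0)=0$ and, for all real $\omega$,
$$\Psi(e^{i\omega})=\begin{pmatrix}a&-ib\\ ib&c\end{pmatrix},\qquad a>0,\qquad c-2(\omega+\pi)b+\omega(\omega+2\pi)a>0,$$
where $a,b,c$ are real functions of $\omega$.

A simple relation thus restricts the samples. By contrast, if $U(i\omega)$ passes close to every direction along each set of aliases, condition ii) restricts very little. This leads to the following theorem.

**Theorem 2.**

*a) For each $p$ and $\kappa\ge1$ there is a nonzero real polynomial $p$-vector $u_\kappa(s)$ with the following property. Suppose that $\Psi(0)=0$ and that, for every $\theta$, the matrix $\Psi(e^{i\theta})$ is positive definite with condition number at most $\kappa$. Then $\Psi$ has a lifting with range $\mathcal V$ for every subspace $\mathcal V$ containing $u_\kappa$.*

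*b) A real rational spectral density $\Psi$ of normal rank $r\ge1$ has a lifting if and only if $\Psi(0)=0$ and $\ker\Psi(e^{i\theta})$ does not depend on $\theta$. The ranks of its liftings are then exactly $1,\dots,r$.*

*Proof.* a) Put $\delta=1/(4p\kappa)$, and let $x_1,\dots,x_J$ be a $\delta/2$-net of the unit sphere of $\mathbb C^p$. Take a continuous $\phi:\mathbb R\to\mathbb C^p$ with $\phi(-\omega)=\overline{\phi(\omega)}$ and $\phi=x_j$ on $[4\pi j,4\pi j+2\pi]$. Approximate $\phi$ within $\delta/2$ on $|\omega|\le4\pi(J+1)$ by a polynomial $q$. The formula
$$u_\kappa(i\omega)=\tfrac12\big(q(\omega)+\overline{q(-\omega)}\big)$$
defines a real polynomial vector. For each $\theta$, every unit vector lies within $\delta$ of $u_\kappa(i\omega)$ for some $\omega\in\theta+2\pi\mathbb Z$.

Let $u_\kappa\in\mathcal V$. Then $u_\kappa(i\omega)$ is in the range of $U(i\omega)$ for every $\omega$, by continuity. If $Y$ satisfies (6) and $\|Y\|=1$, it follows that $x^*Yx\ge-3\delta>-1$ for all unit vectors $x$. So the largest eigenvalue of $Y$ is $1$, and
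$$\operatorname{tr}\big(Y\Psi(e^{i\theta})\big)\ge\lambda_{\min}\big(\Psi(e^{i\theta})\big)\,\big(1-3\delta(p-1)\kappa\big)>0 .$$
Theorem 1 applies.

b) Suppose that a lifting exists. Then $\Psi(0)=0$ by Lemma 1. If $\Psi(e^{i\theta})x=0$, then (5) gives $x^*V(i\omega)=0$ at infinitely many $\omega$. So $x^*V\equiv0$. This shows that the kernel is constant and that the lifting has rank at most $r$.

Conversely, a constant kernel is invariant under conjugation. Hence $\Psi=O\Psi_rO'$, where $O$ is a real $p\times r$ isometry and $\Psi_r=O'\Psi O$ is positive definite on the circle. Apply a) to $\Psi_r$, with $\mathcal V$ of any dimension from $1$ to $r$, and multiply the output by $O$. ∎

For the model (2),
$$\Psi(z)=C(zI-A)^{-1}BB'(z^{-1}I-A')^{-1}C'.$$
Under (4) we have $\Psi(0)=0$ and $\ker\Psi(e^{i\theta})=\ker C'$. So (2) has liftings of every rank from $1$ to $\operatorname{rank}C$, whether or not (3) holds.

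Part a) shows more. A single set of $p-1$ relations, chosen before any data are seen, is consistent with all liftable positive definite densities of condition number at most $\kappa$.

## IV. Exchanging inputs for states

The proof of Theorem 1 does not bound the order. When some lifting is already known, a direct construction does. We send several inputs through one channel by modulating them at multiples of the sampling frequency. We then remove the remaining error exactly, using modes that cancel in the sampled covariance.

**Theorem 3.** *Consider any model of order $n$ with $m$ inputs, and let $1\le\mu\le m$. Its sampled density has a lifting with $\mu$ inputs and order at most $(\lceil m/\mu\rceil+2)n$.*

*Proof.* We may assume that $(F,G)$ is reachable, so that $P>0$. It suffices to treat $H=I$, for which $\Lambda_k=e^{Fk}P$.

*Modulation.* Put $q=\lceil m/\mu\rceil$. After adding zero columns, write $G=[G_1,\dots,G_q]$ with blocks of width $\mu$. Let $\mathcal Z=-\mathcal Z$ be a set of $q$ integers. Let $\tau_1,\dots,\tau_q$ be a real basis, orthonormal on $[0,1]$, of the trigonometric polynomials with frequencies in $2\pi\mathcal Z$. Write
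$$\sum_jG_j\tau_j(t)=\sum_{\ell\in\mathcal Z}\hat G_\ell e^{2\pi i\ell t},$$
and for a positive integer $K$ put
$$f_K(t)=e^{Ft}\sum_jG_j\tau_j(Kt).$$
Then $f_K(t+1)=e^Ff_K(t)$. By the Riemann–Lebesgue lemma, $P_K:=\langle f_K,f_K\rangle\to P$ as $K\to\infty$.

*Correcting functions.* The vectors
$$((1+2\pi ij)I-F)^{-1}\hat G_\ell e_a,\qquad j\ge1,\quad \ell\in\mathcal Z,\quad a\le\mu,$$
span $\mathbb C^n$. Indeed, a row that annihilates them annihilates $(sI-F)^{-1}G$ for all $s$. Choose $n$ triples $(j,\ell,a)$ that give a basis. Let $\phi_K$ be the $n\times\mu$ function whose rows are the corresponding
$$e^{-t}e^{-2\pi i(\ell K+j)t}e_a'.$$
The matrix $M_K=\langle f_K,\phi_K\rangle$ converges to the invertible matrix formed by the chosen basis.

Let $\mathcal W_K$ be the real span of the real and imaginary parts of the rows of $\phi_K$. Since every $j\ge1$, it has dimension $2n$ for large $K$. The function $\tilde y_K=\operatorname{Re}\big((M_K')^{-1}\phi_K\big)$ has rows in $\mathcal W_K$, is bounded in $L^2$ uniformly in large $K$, and satisfies $\langle f_K,\tilde y_K\rangle=I$.

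Hence the subspace $\{z\in\mathcal W_K:\langle f_K,z\rangle=0\}$ has dimension $n$. Let the rows of $z_K$ be an orthonormal basis of it, and put $y_K=\tilde y_K-\langle\tilde y_K,z_K\rangle z_K$. For a constant $\beta$ independent of $K$,
$$\langle f_K,y_K\rangle=\langle z_K,z_K\rangle=I,\qquad\langle f_K,z_K\rangle=\langle y_K,z_K\rangle=0,\qquad Y_K:=\langle y_K,y_K\rangle\le\beta I .$$

*Exact matching.* Fix $c>1$ so close to $1$ that $\delta=c-1/c$ satisfies $\beta\delta\|P\|<c$. Put
$$\Delta=P/c-cP_K,\qquad S=-c\Delta-\Delta Y_K\Delta .$$
As $K\to\infty$ we have $\Delta\to-\delta P$, and so
$$S\ge-c\Delta-\beta\Delta^2\longrightarrow\delta(cP-\beta\delta P^2)>0.$$
Fix a large $K$ with $S>0$, and define
$$\eta=\Delta y_K+S^{1/2}z_K,\qquad v=cf_K+\eta .$$
Then
$$\langle f_K,v\rangle=cP_K+\Delta=P/c,\qquad \langle\eta,v\rangle=c\Delta+\Delta Y_K\Delta+S=0.$$
Since $\eta(t+1)=e^{-1}\eta(t)$,
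$$\langle v(\cdot+k),v\rangle=ce^{Fk}\langle f_K,v\rangle+e^{-k}\langle\eta,v\rangle=e^{Fk}P .$$
The Laplace transforms of $f_K$ and $\eta$ have McMillan degrees at most $qn$ and $2n$. A minimal real realization of $v$ is the required lifting. ∎

**Example 2.** Two independent standard Ornstein–Uhlenbeck processes have $\Lambda_k=e^{-k}I_2$. The construction of [1] returns a model of order two with no relations. Now take
$$v(t)=e^{-t}S\binom{\cos2\pi t}{\sin2\pi t},$$
with the real matrix $S$ chosen so that $\langle v,v\rangle=I_2$. Since $v(t+1)=e^{-1}v(t)$, this is a lifting of the same order with a single input. Here a spurious relation costs no states. The next section shows that this is exceptional.

## V. How many states does a spurious relation cost?

Models of order $n$ with $m$ inputs and $p$ outputs form an open subset of a Euclidean space. "Almost every" refers to Lebesgue measure on this set.

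**Theorem 4.** *Let $1\le m\le\min(n,p)$. For almost every model of order $n$ with $m$ inputs and $p$ outputs, the liftings of its sampled density have the following properties.*

*a) If $m<\min(n,p)$, every lifting of order at most $n$ and rank at most $m$ has the same spectral density as the model.*

*b) Every lifting of order $N$ and rank $\mu$ satisfies*
$$N(p+\mu-1)\ \ge\ n(p+m-1)-\tfrac12m(m-1). \tag{8}$$

*Proof.* For almost every $F$, the eigenvalues $e^{\lambda_1},\dots,e^{\lambda_n}$ of $e^F$ are distinct. Diagonalizing $F$ gives $v(t)=\sum_jc_jg_j'e^{\lambda_jt}$ and
$$R(t)=\sum_jR_je^{\lambda_jt},\qquad R_j=-\sum_l\frac{g_j'g_l}{\lambda_j+\lambda_l}\,c_jc_l' . \tag{9}$$
Locally, $(\lambda,c,g)$ is a submersive analytic function of $(F,G,H)$, with values in the real subspace defined by conjugate symmetry. A nonzero complex polynomial does not vanish identically on that subspace. Hence any nonzero rational function of $(\lambda,c,g)$ is nonzero for almost every model. In particular, we may assume that all $R_j\neq0$.

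a) Consider a lifting of order at most $n$, with state matrix $\tilde F$. Each $e^{\lambda_j}$ must be an eigenvalue of $e^{\tilde F}$. So $\tilde F$ has $n$ simple eigenvalues $\tilde\lambda_j=\lambda_j+\delta_j$ with $\delta_j\in2\pi i\mathbb Z$, and the covariance of the lifting is $\sum_jR_je^{\tilde\lambda_jt}$. By (9), its density is
$$\tilde\Phi(s)=\sum_{j,l}\frac{c_j\,Q_{jl}\,c_l'}{(s-\tilde\lambda_j)(-s-\tilde\lambda_l)},\qquad Q_{jl}=g_j'g_l\,\frac{\tilde\lambda_j+\tilde\lambda_l}{\lambda_j+\lambda_l}.$$

Fix $\delta\ne0$, and number the eigenvalues so that $\delta_1\ne0$. The leading minor of $\tilde\Phi$ of size $m+1$ is rational in $(s,\lambda,c,g)$. To see that it is not identically zero, take $c_j=e_j$ for $j\le m+1$ and $c_j=0$ otherwise. Take also $g_1=g_2=e_1$, and $g_j=e_{j-1}$ for $3\le j\le m+1$. The minor becomes a nonzero rational multiple of
$$\Big(1+\frac{\delta_1}{\lambda_1}\Big)\Big(1+\frac{\delta_2}{\lambda_2}\Big)-\Big(1+\frac{\delta_1+\delta_2}{\lambda_1+\lambda_2}\Big)^2,$$
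which has a pole along $\lambda_1=0$. Thus $\tilde\Phi$ has rank greater than $m$ for almost every model. There are only countably many $\delta$, and a) follows.

b) Let $D$ be the right side of (8). Fix $N$ and $\mu$ with $N(p+\mu-1)<D$. By spectral factorization it suffices to exclude minimal liftings of order $N$ with $\mu$ inputs. The set of models that have such a lifting is a projection of a $\sigma$-compact set, so it is measurable. By Fubini's theorem we may fix $F$, with distinct $e^{\lambda_j}$, and vary only $(G,H)$.

*The dimension of the data.* We show that the polynomial map
$$\mathcal C:(G,H)\mapsto(\Lambda_0,\dots,\Lambda_{n-1})$$
has Jacobian rank at least $D$ almost everywhere. Its value determines the $R_j$, and hence $\Phi$.

Consider the open set of minimal triples for which $(s+1)V(s)$ has full column rank on the closed right half-plane, including $\infty$. It is not empty. To see this, take $G$ of full column rank, $X>0$ with $F'X+XF<0$, and $H=\binom{G'X}{0}$. Then $HG$ has full column rank. For $\operatorname{Re}s\ge0$, $u\ne0$ and $x=(sI-F)^{-1}Gu$, we have
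$$\operatorname{Re}(x^*XGu)=\operatorname{Re}\big(x^*X(sI-F)x\big)>0,$$
so $V(s)u\ne0$. A small perturbation makes the triple minimal.

On this open set, $\Phi$ determines $V$ up to an orthogonal factor, and $V$ determines $(G,H)$ up to an invertible matrix commuting with $F$. The fibres of $\mathcal C$ there have dimension at most $m(m-1)/2+n$. By the constant rank theorem, the generic rank of $\mathcal C$ is at least $D$.

*The dimension of the liftings.* Write the impulse response of a lifting as $\tilde v=\sum_z\tilde v_z$, where $\tilde v_z$ collects the terms $t^je^{\lambda t}$ with $e^\lambda=z$. Call $z$ *hidden* if it is not an eigenvalue of $e^F$. In the sum
$$\Lambda_k=\sum_z\langle\tilde v_z(\cdot+k),\tilde v\rangle,$$
the term with index $z$ is $z^k$ times a polynomial in $k$. It must vanish when $z$ is hidden. Taking $k=0$ and the trace shows that $\tilde v$ is orthogonal in $L^2$ to every hidden $\tilde v_z$.

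Thus $\tilde v$ is obtained from its non-hidden part by subtracting the orthogonal projection of that part onto the span of the hidden $\tilde v_z$. In particular, to specify $\tilde v$ it is enough to give each hidden component up to a scalar factor.

Put the lifting in Jordan form, with conjugate blocks paired. Consider a block of size $\nu$. By reachability, some column of the corresponding part of the input matrix is a cyclic vector. A similarity commuting with the block turns this column into $e_\nu$. The input and output matrices are then described by $N(p+\mu-1)$ real parameters.

The eigenvalues of the non-hidden blocks lie in a countable set. Up to countably many choices, a real hidden $z$ adds one real eigenvalue parameter, and a conjugate hidden pair adds one complex parameter. In each case the free scalar factor removes a parameter of the same kind, because we can set one nonzero real, respectively complex, coordinate of that part of the output matrix equal to $1$.

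So the possible $\tilde v$ lie in countably many families, each smoothly parametrized by an open subset of $\mathbb R^{N(p+\mu-1)}$. Their values $(\Lambda_0,\dots,\Lambda_{n-1})$ form a set of Hausdorff dimension less than $D$. Near almost every $(G,H)$, some $D$ coordinates of $\mathcal C$ form a submersion. Hence the preimage of this set under $\mathcal C$ is null. ∎

For $m=p\le n$, Theorem 4 shows that for almost every model a lifting of rank at most $\mu$ has order
$$N\ \ge\ \frac{2p-1}{p+\mu-1}\,n-\frac{p-1}{2}. \tag{10}$$
We now show that the coefficient of $n$ is exact. The main task is to prove that the hidden modes can steer the residues of the others with almost no waste of parameters.

Let $1\le\mu<p$ and $n_0\ge1$. Put $J=\lceil n_0/(p+\mu-1)\rceil$, and let $L$ be the least even integer with $L\ge\mu+J(p-\mu)$. Consider the $p\times\mu$ function
$$V_0(s)=\sum_{j=1}^{n_0}\frac{c_jg_j'}{s-\lambda_j}+\sum_{l=1}^L\frac{\alpha_l\beta_l'}{s-x_l},\qquad\text{and put}\quad b_j=V_0(-\lambda_j)g_j . \tag{11}$$
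Call the parameters *admissible* if:

- the $\lambda_j$ are distinct and negative, and the $c_j$ and $g_j$ are real;
- each $x_l$ lies in $-1+2\pi i\mathbb Z$;
- $(x_{2l},\alpha_{2l},\beta_{2l})$ is the conjugate of $(x_{2l-1},\alpha_{2l-1},\beta_{2l-1})$.

**Lemma 3.** *There are admissible parameters, with all $c_j$ and $b_j$ nonzero, at which the real map $(g,\alpha,\beta)\mapsto(b_1,\dots,b_{n_0})\in\mathbb R^{pn_0}$ has surjective derivative.*

*Proof.* Allow all parameters to be complex, subject only to $x_{2l-1}+x_{2l}=-2$. The admissible points are Zariski dense in this affine space. The Jacobian is rational in the parameters, and at an admissible point it is the complexification of the real Jacobian. So it suffices to find one complex point where it is surjective. The conditions $c_j\ne0$ and $b_j\neq0$ then also define nonempty Zariski open sets.

*A degenerate configuration.* Choose the $x_l$ so that the $2L$ numbers $\pm x_l$ are distinct. Split vectors in $\mathbb C^p$ into an upper part of length $\mu$ and a lower part of length $p-\mu$. For $l\le\mu$ fix $\alpha_l=e_l$ and $\beta_l=e_l$. These terms contribute $\binom{\Gamma(s)}0$ to $V_0$, where $\Gamma(s)=\operatorname{diag}(1/(s-x_l))$.

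Put $n_1=\min(n_0,J(p-\mu))$. Assign to each $j\le n_1$ an index $a(j)\in\{\mu+1,\dots,p\}$, using each index at most $J$ times. With $y_j=x_{\mu+j}$ and a small $\varepsilon\neq0$, set
$$\lambda_j=-y_j-\varepsilon,\qquad c_j=\varepsilon e_{a(j)},\qquad\alpha_{\mu+j}=\varepsilon\hat\alpha_j,\qquad\beta_{\mu+j}=\hat\beta_j\qquad(j\le n_1).$$
Set the remaining $\alpha_l$ to zero. For $j>n_1$ set $c_j=0$, and take $\lambda_j$ and $g_j$ generic.

Regard the $b_j$ as polynomials in $(g,\hat\alpha,\hat\beta)$. As $\varepsilon\to0$, coefficientwise,
$$b_j\to\Big[\binom{\Gamma(y_j)}0+\hat\alpha_j\hat\beta_j'\Big]g_j\qquad(j\le n_1), \tag{12}$$
$$b_j^{\rm upper}\to\Gamma(-\lambda_j)g_j,\qquad\varepsilon^{-1}b_j^{\rm lower}\to\Omega(-\lambda_j)g_j\qquad(j>n_1), \tag{13}$$
where $\Omega(s)$ is the lower part of
$$\sum_{j\le n_1}\Big(\frac{\hat\alpha_j\hat\beta_j'}{s-y_j}+\frac{e_{a(j)}g_j'}{s+y_j}\Big).$$
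It suffices to prove that this limit map has surjective derivative at $\hat\alpha_j=e_{a(j)}$ and $\hat\beta_j=g_j=e_1$ for $j\le n_1$.

*Surjectivity.* Variations of the $\hat\alpha_j$ produce every variation of (12). Variations of the $g_j$ with $j>n_1$ produce every variation of the upper parts in (13), and leave (12) unchanged. It remains to produce every variation of the lower parts in (13) with the other outputs fixed. We may assume that $n_0>n_1$, so that each index $a$ is used exactly $J$ times.

For $j\le n_1$, let $\dot g_j$ be an arbitrary variation, with first entry $\dot g_{j1}$. Let $\dot\beta_j$ be an arbitrary variation of $\hat\beta_j$ with first entry zero. Choose the variation of $\hat\alpha_j$ that keeps (12) fixed. Its lower part is that of $-\dot g_{j1}e_{a(j)}$. The row of $\Omega$ that belongs to coordinate $a$ then varies by
$$\sum_{j:\,a(j)=a}\Big(\frac{(\dot\beta_j-\dot g_{j1}e_1)'}{s-y_j}+\frac{\dot g_j'}{s+y_j}\Big).$$
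Thus the rows of $\Omega$ vary independently, each over a space of rational rows of dimension $J(2\mu-1)\ge n_0-n_1$.

On each of these spaces, the $n_0-n_1$ functionals $f\mapsto f(-\lambda_j)g_j$, $j>n_1$, are independent for generic $(\lambda_j,g_j)$. Indeed, they can be chosen one at a time, each being nonzero on some element of the common kernel of its predecessors. This gives every variation of the lower parts. ∎

**Theorem 5.** *Let $1\le\mu<p\le n$. There is a nonempty open set of minimal models of order $n$, with $p$ inputs, $p$ outputs and rank $p$, whose sampled densities have liftings with $\mu$ inputs and order*
$$N\ \le\ \frac{2p-1}{p+\mu-1}\,n+4p+1 .$$

*Proof.* Put $n_0=n-p$ and start from the parameters of Lemma 3. Let $v_0$ be the impulse response of (11), and let $\eta_0$ be the part of it that comes from the poles $x_l$. If $n_0=0$, take both to be zero.

*A family of candidates.* For $a=1,\dots,p$ add parameters $\lambda_{n_0+a}=-\sigma_a$ and $c_{n_0+a},u_a,d_a\in\mathbb R^p$. For $M>0$ and a positive integer $K$, define the rows
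$$\phi_a=\sqrt2\cos(2\pi aKt)\,e_1',\qquad\psi_a=\sqrt2\sin(2\pi aKt)\,e_1',$$
$$f_j=g_j'e^{\lambda_jt}\quad(j\le n_0),\qquad f_{n_0+a}=Me^{-\sigma_at}\phi_a .$$
Set
$$\eta=\eta_0+e^{-t}\sum_a(u_a\phi_a+d_a\psi_a),\qquad v=\sum_{j=1}^nc_jf_j+\eta .$$
This is the impulse response of a model with $\mu$ inputs and order at most $n_0+L+4p$. Since
$$L\le \frac{p-\mu}{p+\mu-1}\,n_0+p+1,$$
the order obeys the stated bound. The sampled covariance is
$$\langle v(\cdot+k),v\rangle=\sum_{j=1}^nc_jb_j'e^{\lambda_jk}+e^{-k}E,\qquad b_j:=\langle v,f_j\rangle,\quad E:=\langle\eta,v\rangle . \tag{14}$$

For fixed $(K,\lambda,c)$ consider the polynomial map
$$\Theta_{K,\lambda,c}:(g,\alpha,\beta,u,d)\mapsto(b_1,\dots,b_n,\ E+E').$$
As $K\to\infty$ its coefficients converge, locally uniformly in $(\lambda,c)$. In the limit, $b_j$ is given by (11) for $j\le n_0$, while
$$b_{n_0+a}=\frac{M^2c_{n_0+a}}{2\sigma_a}+\frac{Mu_a}{1+\sigma_a},\qquad
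E=\langle\eta_0,v_0\rangle+\sum_a\Big(\frac{Mu_ac_{n_0+a}'}{1+\sigma_a}+\frac{u_au_a'+d_ad_a'}2\Big).$$

*A base point for the limit map.* Choose $\sigma_a\in(0,1)$ so that $\lambda_1,\dots,\lambda_n$ are distinct. With $S=\sum_{j\le n_0}c_jb_j'$, put
$$c_{n_0+a}=e_a,\qquad u_a=-(1+\sigma_a)\Big(\frac M4e_a+\frac1MS'e_a\Big).$$
Then
$$E-\tfrac12\sum_ad_ad_a'=M^2\operatorname{diag}\Big(-\frac14+\frac{(1+\sigma_a)^2}{32}\Big)+O(1).$$
For large $M$ this has negative definite symmetric part. So there is a basis $d_1,\dots,d_p$ of $\mathbb R^p$ for which $E+E'=0$.

At this point the derivative of the limit map is block triangular with surjective diagonal blocks:

- $(g,\alpha,\beta)$ controls $b_1,\dots,b_{n_0}$, by Lemma 3;
- $u$ controls the remaining $b_j$;
- $d$ controls the symmetric matrix $E+E'$.

Hence the derivative is surjective.

*The base point comes from a model of order $n$.* At the base point,
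$$R^\circ(t):=\sum_{j=1}^nc_jb_j'e^{\lambda_jt}=M^2\operatorname{diag}\Big(\Big(\frac1{2\sigma_a}-\frac14\Big)e^{-\sigma_at}\Big)+R^1(t),$$
where $R^1\in\mathcal E$ does not depend on $M$ and $R^1(0)=0$. Extend these functions to $t<0$ by transposition. The Fourier transform of $R^1$ is $O((1+\omega^2)^{-1})$. That of the diagonal term is bounded below by a positive multiple of $M^2(1+\omega^2)^{-1}I$.

Fix $M$ so large that, in addition, the transform of $R^\circ$ is positive definite and all $b_j\ne0$. By spectral factorization, $R^\circ$ is the covariance of a minimal model of order $n$ with $p$ inputs and rank $p$.

*Nearby models.* Every nearby model is minimal and of rank $p$. By (9), it has covariance $\sum_j\tilde c_j\tilde b_j'e^{\tilde\lambda_jt}$, with real $(\tilde\lambda,\tilde c,\tilde b)$ close to the base values.

By the inverse function theorem, all maps that are sufficiently $C^1$-close to a submersion near a point cover a fixed neighborhood of its value there. So, for large $K$ and all sufficiently near models, the equation
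$$\Theta_{K,\tilde\lambda,\tilde c}=(\tilde b,0)$$
has a solution. For this solution $E$ is skew-symmetric. Setting $k=0$ in (14) shows that $E$ is also a difference of two covariance matrices, hence symmetric. Thus $E=0$, and (14) shows that $v$ is a lifting. ∎

For example, when $p=2$, a spurious relation requires order at least $(3n-1)/2$ for almost every model with two inputs. Order at most $3n/2+9$ suffices on a nonempty open set.

## VI. Concluding remarks

For scalar processes, lifting is the classical problem of embedding an ARMA process in a continuous-time ARMA process; see, e.g., [8]–[10]. Dynamic relations arise only for $p\ge2$, and our contribution concerns that case. The necessity of $\Psi(0)=0$ is noted in [1]. The constant-kernel condition of Theorem 2 is the matrix form of the obstruction of Brockwell and Brockwell [9], who showed that a moving-average zero on the unit circle prevents embedding.

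The ambiguity caused by the branches of the matrix logarithm goes back to Phillips [11] and Hansen and Sargent [12]. It is usually removed by confining the poles to a horizontal strip [13] or by prior linear restrictions on the parameters [11], [14]. Theorem 4a) is in the spirit of the generic identifiability results [14], [15], with a deficient spectral rank as the identifying restriction. The modulation in Section IV is the familiar idea of frequency-division multiplexing, to which we add an exact correction.

For identification, the results suggest the following.

a) Failure of (3) does not rule out a continuous-time origin. Theorem 2 gives the exact test, and Theorem 1 tests any relations suggested by prior knowledge.

b) The number of relations should not be maximized over liftings of unrestricted order. For every nonzero liftable density the maximum is $p-1$.

c) At the true order $n$, maximizing the number of relations recovers the true spectral density for almost every model with $m<\min(n,p)$ inputs. All branches of the logarithm should be admitted in this search.

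Several questions remain. We have shown that (8) is sharp only for $m=p$, up to $O(p)$ states, and on an open set of models. The exact cost for $m<p$ and the worst-case cost lie between the bounds of Theorems 3 and 4, and we have not determined them. Liftings to a faster discrete clock, which [1] also considers, are not treated here.
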